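# Short Proofs for Maximum Weighted k-Families and k-Cofamilies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cong extended the Greene–Kleitman theorem and its dual to finite posets with positive integer weights, and gave algorithms for the two underlying maximization problems. We prove both min-max theorems by a single averaging argument. It uses no flows or linear programming, and it does not assume Dilworth's theorem. We then use one exchange identity to show that $k$ minimum cuts give a maximum weighted $k$-family. For a positively weighted poset with $n$ elements, given by its $m$ related pairs, this yields Cong's bound $O(kmn\log(n^2/m))$ without minimum cost flows or their duals. We also prove his bound $O((n-k)(n\log n+m))$ for $k$-cofamilies, where $k<n$. For that bound we keep his method.

## 1. Introduction

Let $P$ be a finite poset and $k$ a positive integer. A subset of $P$ is a *chain* if its elements are pairwise comparable, and an *antichain* if they are pairwise incomparable. It is a *$k$-family* if it meets every chain in at most $k$ elements, and a *$k$-cofamily* if it meets every antichain in at most $k$ elements. Removing minimal elements repeatedly splits a $k$-family into at most $k$ antichains. For a collection $\Gamma$ of sets, put
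$$m_k(\Gamma)=\sum_{S\in\Gamma}\min(|S|,k).$$

**Theorem 1.1** (Greene and Kleitman [GrKl76]) The largest size of a $k$-family is the minimum of $m_k(\Gamma)$ over all partitions $\Gamma$ of $P$ into chains.

**Theorem 1.2** (Greene [Gr76]) The largest size of a $k$-cofamily is the minimum of $m_k(\Lambda)$ over all partitions $\Lambda$ of $P$ into antichains.

The case $k=1$ of Theorem 1.1 is Dilworth's theorem [Di50]. We assume none of these results; they are special cases of what we prove.

The first proof of Theorem 1.1 studied the lattice of $k$-families. Saks [Sa79] gave a shorter one, which applies Dilworth's theorem to the product of $P$ with a chain and then rearranges the resulting partition. Frank [Fr80] and Schrijver [Sc03, Theorems 14.8 and 14.10] obtained both theorems from the optimality conditions for minimum cost flows. Weighted versions follow by replicating elements, and are contained in Cameron's work on box-perfect graphs [Ca89]. Ding, Zang and Zhao [DiZZ18] reproved her results by combining halving lemmas with criteria for total dual integrality.

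On the computational side, Cong [Co93] proved the two time bounds in the abstract. His argument for $k$-families has three ingredients: the dual of a flow problem with costs, a correspondence between optimal dual solutions and $k$-families, and the correctness of the Ford–Fulkerson primal-dual method. For the last two he refers to [Ca82] and [FoFu62]. In the unweighted case, almost linear algorithms are now known, again through minimum cost flows [CGJT25]. Our concern is the proofs, and we claim no new running time.

This paper proves all the results announced in the abstract of [Co93], with two simplifications.

* In Section 2, a rounding lemma and one inductive step give the weighted Theorem 1.1 from the definitions. Unlike the proofs of Saks, Frank and Schrijver, this one needs no auxiliary poset or network and no earlier min-max theorem. A second rounding lemma makes the same induction prove the weighted Theorem 1.2.
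* In Section 3, two short lemmas replace all three ingredients of the $k$-family argument. The only outside result used is the running time of a minimum cut algorithm.

Section 4 treats the $k$-cofamily algorithm. There we supply the steps that [Co93] cites, but claim no simplification. Section 5 records applications.

Several ingredients have earlier sources. Removing an element common to all maximum $k$-families goes back to [GrKl76]. Finding a clique by superposing all maximum stable sets comes from Lovász's proof of the perfect graph theorem [Lo72]. The statements of our rounding lemmas are known consequences of [Ca89], and their proofs are related to the halving arguments of [DiZZ18]. The first proof reads Stanley's transfer map [St86] modulo 1, a familiar kind of rounding (compare [Se07]). A general polyhedral link between such integrality statements and min-max theorems is given in [ChGR18]. What we have not found elsewhere is the inductive step of Section 2, which mixes two averages.

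The exchange in Section 3 is a standard device of discrete convex analysis [Mu03]. Improving integer labels by successive minimum cuts appears in [PhDe77] and [KoSh07]. Our contribution there is to reduce these ideas to a direct proof of Cong's theorem.

## 2. Weighted k-Saturated Partitions by Averaging

For a function $z$ on $P$, write $z(S)=\sum_{p\in S}z(p)$ and $w\cdot z=\sum_p w(p)z(p)$. Let $1_S$ be the indicator function of $S$. For nonnegative weights $w$, let $d_k(w)$ and $\hat d_k(w)$ be the largest weights of a $k$-family and of a $k$-cofamily. From now on, "maximum" refers to weight.

For integer $w$, a *weighted chain partition* is a list $\Gamma$ of chains, with repetitions allowed, that covers each $p$ exactly $w(p)$ times. Every $k$-family $F$ then satisfies
$$w(F)=\sum_{C\in\Gamma}|F\cap C|\le m_k(\Gamma).$$
So $d_k(w)\le m_k(\Gamma)$, and $\Gamma$ is called *$k$-saturated* when equality holds. Weighted antichain partitions $\Lambda$ are defined in the same way and satisfy $\hat d_k(w)\le m_k(\Lambda)$.

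**Theorem 2.1** For all nonnegative integer weights $w$, some weighted chain partition $\Gamma$ has $m_k(\Gamma)=d_k(w)$.

**Theorem 2.2** For all nonnegative integer weights $w$, some weighted antichain partition $\Lambda$ has $m_k(\Lambda)=\hat d_k(w)$.

We first show that a fractional $k$-family weighs no more than a maximum $k$-family.

**Lemma 2.3** If $z:P\to[0,1]$ satisfies $z(C)\le k$ for every chain $C$, then $w\cdot z\le d_k(w)$.

*Proof.* Let $h(p)$ be the largest value of $z(C)$ over chains $C$ with greatest element $p$, and put
$$I_p=[\,h(p)-z(p),\ h(p)\,)\subseteq[0,k).$$
If $p<q$, then $h(p)+z(q)\le h(q)$, so $I_p$ and $I_q$ are disjoint. Choose $\theta$ uniformly in $[0,1)$. The elements whose intervals contain one of the $k$ points $\theta,\theta+1,\dots,\theta+k-1$ form a $k$-family. Since $I_p$ has length $z(p)\le1$, this family contains $p$ with probability $z(p)$. Its expected weight is therefore $w\cdot z$. ∎

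*Proof of Theorem 2.1.* We use induction on $w(P)$. Delete the elements of weight zero. If none remain, take $\Gamma$ empty. Otherwise it suffices to find a nonempty chain $C$ with
$$d_k(w-1_C)\le d_k(w)-\min(|C|,k),\tag{2.1}$$
since we can then append $C$ to a $k$-saturated partition for $w-1_C$.

If some $p$ lies in every maximum $k$-family, then $C=\{p\}$ satisfies (2.1), because the weights are integers.

Suppose there is no such $p$. Let $x$ be the average of the indicators of all maximum $k$-families, and $y$ the average of the indicators of all maximum antichains. Then $x<1$ everywhere, so for a small rational $\varepsilon\in(0,1)$ the function
$$z=(1-\varepsilon)x+\varepsilon ky$$
is also less than 1 everywhere. Every chain has $x(C)\le k$ and $y(C)\le1$, hence $z(C)\le k$. Since $d_k\le kd_1$,
$$w\cdot z=(1-\varepsilon)d_k(w)+\varepsilon kd_1(w)\ge d_k(w)>0.$$
Lemma 2.3 forces $w\cdot z=d_k(w)$, and so $d_k(w)=kd_1(w)$.

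Moreover, some chain $C$ has $z(C)=k$. Otherwise $(1+\eta)z$ would contradict the lemma for a small rational $\eta>0$. This chain has $y(C)=1$, so it meets every maximum antichain. As the weights are integers,
$$d_k(w-1_C)\le kd_1(w-1_C)\le k(d_1(w)-1)=d_k(w)-k,$$
which gives (2.1). ∎

We now have Dilworth's theorem, and we need two of its standard consequences. First, a $k$-cofamily splits into at most $k$ chains, so $\hat d_k\le k\hat d_1$.

The second is König's theorem [Ko16] that an $N$-regular bipartite multigraph splits into $N$ perfect matchings. To see this, view a graph with $N\ge1$ and $r$ vertices on each side as a poset of height two. Counting edges shows that an antichain has at most $r$ elements. A partition into $r$ chains is then a perfect matching, which we remove before repeating. Equivalently, a directed multigraph with all indegrees and outdegrees equal to $N$ splits into $N$ permutations of its vertices.

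**Lemma 2.4** If $z:P\to[0,1]$ is rational and $z(A)\le k$ for every antichain $A$, then $w\cdot z\le\hat d_k(w)$.

*Proof.* Choose a positive integer $N$ with $Nz$ integral. Since $d_1(Nz)\le kN$, Theorem 2.1 gives $kN$ chains, some possibly empty, that cover each $p$ exactly $Nz(p)$ times. Take $k$ new points and assign $N$ of the chains to each. For a chain $p_1<\dots<p_r$ assigned to $u$, draw the cycle $u\to p_1\to\dots\to p_r\to u$, which is a loop if $r=0$. Add $N-Nz(p)$ loops at each $p\in P$.

All indegrees and outdegrees are now $N$, so the arcs split into $N$ permutations. Arcs between distinct elements of $P$ go upward, so every cycle other than a loop contains a new point. Deleting the $k$ new points shows that the elements of $P$ moved by any one permutation form at most $k$ chains. Each $p$ is moved by exactly $Nz(p)$ permutations. These $N$ cofamilies thus have average weight $w\cdot z$. ∎

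*Proof of Theorem 2.2.* Repeat the proof of Theorem 2.1 with chains and antichains interchanged, $k$-cofamilies in place of $k$-families, and $\hat d$ in place of $d$. Use $\hat d_k\le k\hat d_1$, and apply Lemma 2.4 to the rational functions $z$ and $(1+\eta)z$. ∎

## 3. Computing a Maximum Weighted k-Family by k Minimum Cuts

In this section and the next, the weights are positive reals, $W=w(P)$, and arithmetic operations and comparisons have unit cost. We assume $k<n=|P|$, since otherwise $P$ solves both problems. The poset is given by the list of its $m$ pairs $p\le q$.

Counting only strict pairs gives the same bounds, provided there is at least one. In this section, elements comparable to no other can be set aside and added to the answer, after which the two counts differ by a factor of at most three. In Section 4, the term $n\log n$ absorbs the difference.

For an integer $j\ge0$, a *$j$-schedule* is a pair $f=(a,b)$ of maps $P\to\{0,1,\dots,j\}$ such that
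$$b(p)-a(q)\le\begin{cases}1&\text{if }p=q,\\0&\text{if }p<q.\end{cases}\tag{3.1}$$
One may think of $a(p)$ and $b(p)$ as starting and finishing times, although we do not require $a\le b$. The *value* of $f$ is $v(f)=w\cdot b-w\cdot a$. A $j$-schedule of largest value is *optimal*.

**Lemma 3.1** An optimal $k$-schedule $(a,b)$ has value $d_k(w)$, and $F=\{p:b(p)>a(p)\}$ is a maximum $k$-family.

*Proof.* On $F$, the map $b$ takes values in $\{1,\dots,k\}$. If $p<q$ lie in $F$, then $b(p)\le a(q)<b(q)$. Hence $F$ is a $k$-family. Also $b-a\le1_F$, so $v(a,b)\le w(F)\le d_k(w)$.

Conversely, let $G$ be a maximum $k$-family. Let $h(p)$ be the largest value of $|C\cap G|$ over chains $C$ with greatest element $p$. Then $h(p)+1_G(q)\le h(q)$ for $p<q$, so $(h-1_G,h)$ is a $k$-schedule of value $d_k(w)$. ∎

We regard schedules as integer vectors with $2n$ coordinates.

**Lemma 3.2** If $f$ is an optimal $j$-schedule, then some optimal $(j+1)$-schedule is obtained from $f$ by adding 0 or 1 to each coordinate.

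*Proof.* Let $g$ be any optimal $(j+1)$-schedule. Let $e$ be 1 in the coordinates where $g>f$, and 0 elsewhere. Checking the cases $g\le f$ and $g\ge f+1$ in each coordinate gives
$$f+e=\max\bigl(f,\min(f+1,g)\bigr),\qquad g-e=\max\bigl(g-1,\min(f,g)\bigr).$$
The inequalities (3.1) are preserved by coordinatewise maxima and minima, and by adding one constant to all coordinates. Hence $f+e$ is a $(j+1)$-schedule and $g-e$ is a $j$-schedule. By the optimality of $f$,
$$v(f+e)=v(g)+v(f)-v(g-e)\ge v(g).\qquad∎$$

It remains to find the best coordinates to increase. Call a pair $p\le q$ *tight* if $f=(a,b)$ satisfies its inequality in (3.1) with equality. For $X,Y\subseteq P$, the pair $(a+1_Y,\,b+1_X)$ is a $(j+1)$-schedule exactly when
$$\text{no tight pair }p\le q\text{ has }p\in X\text{ and }q\notin Y.\tag{3.2}$$
Its value is $v(f)+w(X)-w(Y)$.

Maximizing this value is a selection problem, which we solve by the cut construction of Rhys [Rh70]. Let $G(P)$ have vertices $s$, $t$ and two copies $p',p''$ of each element, with the following arcs:

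* $s\to p'$ and $p''\to t$ for each $p$, both of capacity $w(p)$;
* $p'\to q''$ for each $p\le q$, of capacity $W+1$ if the pair is tight and 0 otherwise.

Consider the cut whose source side consists of $s$, the $p'$ with $p\in X$, and the $q''$ with $q\in Y$. Its capacity is $W-w(X)+w(Y)$ if (3.2) holds, and exceeds $W$ otherwise. The cut with source side $\{s\}$ has capacity $W$. So a minimum cut maximizes $w(X)-w(Y)$ subject to (3.2).

**Algorithm.** Start with $a=b=0$. Repeat $k$ times: find a minimum cut for the current tight pairs, add $1_X$ to $b$, and add $1_Y$ to $a$. Return $\{p:b(p)>a(p)\}$.

The starting pair is the only 0-schedule. By Lemma 3.2, the pair held after $j$ rounds is an optimal $j$-schedule. By Lemma 3.1, the output is a maximum $k$-family.

Goldberg and Tarjan [GoTa88] showed that a minimum cut in a network with $\nu$ vertices and $\mu$ arcs can be found in $O(\nu\mu\log(\nu^2/\mu))$ time. Here $\nu=2n+2$ and $\mu=m+2n\le3m$, and setting the capacities takes $O(m)$ time per round. This proves Theorem 3.2 of [Co93]:

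**Theorem 3.3** Given a positively weighted poset with $n$ elements and $m$ related pairs, and $1\le k<n$, the algorithm finds a maximum weighted $k$-family in $O(kmn\log(n^2/m))$ time, and hence in $O(n^2m\log(n^2/m))$ time.

*Remark.* We did not need Cong's intermediate Theorem 3.1 on dual potentials. It too follows from Lemma 3.1, for the optimal potentials that his algorithm produces, namely integral ones that vanish at the source. In our notation, his dual problem is to minimize $w\cdot c$, where $c=a+\max(0,k-b)$, over $a,b\ge0$ satisfying (3.1).

For an integral solution, the sets $\{p:a(p)=i,\ b(p)=i+1\}$ are antichains by (3.1). Their union $F$ over $0\le i<k$ satisfies $c\ge k-1_F$, so $w\cdot c\ge kW-w(F)$. An optimal $k$-schedule has $w\cdot c=kW-d_k(w)$. Thus at an integral optimum $F$ is maximum and $a\le c=k-1_F\le k$, which are his conclusions. Integrality cannot be omitted: for a single element and $k=2$, the solution $a=1/2$, $b=3/2$ is optimal but gives $F=\emptyset$.

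## 4. Computing a Maximum Weighted k-Cofamily by Matching

This section follows the reduction of [CoLi91] and [Co93]. Give every arc of $G(P)$ capacity 1. Give $p'\to p''$ cost $w(p)$, and all other arcs cost 0. Integral flows of value $r$ correspond to matchings with $r$ edges of the form $p'q''$, where $p\le q$.

**Lemma 4.1** If $M$ is a cheapest matching with $n-k$ edges, then $\{p:p'p''\notin M\}$ is a maximum $k$-cofamily.

*Proof.* Read the edge $p'q''$ as an arc $p\to q$. A matching is then the same thing as a partition of $P$ into loops and increasing paths, with one-point paths allowed. A loop has as many arcs as points, and a path has one fewer. So matchings with $n-k$ edges correspond to collections of exactly $k$ disjoint nonempty chains. The cost is $W$ minus the weight of their union.

Every such union is a $k$-cofamily. Conversely, every $k$-cofamily lies in such a union: partition it into at most $k$ chains, then split chains or add singletons until there are exactly $k$. ∎

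We find $M$ by the usual method of successive shortest paths. The residual graph of an integral flow is obtained by reversing the used arcs and negating their costs. We maintain a function $\pi$ such that each residual arc $u\to v$ has nonnegative reduced cost $\operatorname{cost}(u,v)+\pi(u)-\pi(v)$. Residual cycles then have nonnegative cost. Any other flow of the same value differs from ours by residual cycles, so ours is cheapest.

Start with the zero flow and $\pi=0$. While the value is below $n$, there is a residual path from $s$ to $t$, because the edges $p'p''$ give a flow of value $n$. Compute the distances $D$ from $s$ under the reduced costs, and add $\min(D(v),D(t))$ to each $\pi(v)$. By the triangle inequality, the reduced costs remain nonnegative. They become zero along a shortest path to $t$, so sending one unit along that path preserves the condition on $\pi$.

Single-source shortest paths with nonnegative lengths, on $\nu$ vertices and $\mu$ arcs, take $O(\nu\log\nu+\mu)$ time [FrTa87]. Stopping after $n-k$ steps gives Theorem 4.2 of [Co93]:

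**Theorem 4.2** Given a positively weighted poset with $n$ elements and $m$ related pairs, and $1\le k<n$, this method finds a maximum weighted $k$-cofamily in $O((n-k)(n\log n+m))$ time, and hence in $O(n^2\log n+mn)$ time.

## 5. Applications

In the comparability graph of $P$, the $k$-families are the vertex sets of $k$-colorable induced subgraphs, and the $k$-cofamilies are the unions of at most $k$ cliques. In the incomparability graph the roles are exchanged. When the order is given, Theorems 3.3 and 4.2 therefore solve all four weighted problems.

The two routing applications in [Co93, Section 5] use the algorithms only as subroutines, so they carry over unchanged. One run of the algorithm in Section 3 also gives a maximum $j$-family for every $j\le k$, by applying Lemma 3.1 after each round.
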